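# Path Integral Control by a Minimal Task Invariant Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a single sample of trajectories must be if it is to be re-used for every task in path integral control. For any Gaussian path law and Lipschitz costs, the logarithm of the minimal size is an explicit water-filling value $I$, up to $O(1+\sqrt I)$ with absolute constants. The lower bound holds for all estimators, and importance sampling attains it. For plants with $d$ inputs, horizon $T$, cost sensitivity $L$ and temperature $\lambda$, this gives $I\sim T\,(6d^2L^2/\pi^2\lambda)^{1/3}$. The optimal sample is generated by a coloured exploration noise, whereas importance sampling from any Markov policy needs an exponent of order $1/\lambda$. Adapting the sample to the task saves at most a factor of four in the exponent, and for a particle in fixed dimension a recursion over $n$ steps divides the exponent by $n$.

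## 1 Introduction

Path integral control reduces a class of stochastic optimal control problems to an expectation over uncontrolled trajectories [1], which is usually estimated from rollouts drawn for the task at hand [2]. Rawlik, Toussaint and Vijayakumar [3] proposed to separate the computation into an invariant part, estimated once from sampled transitions, and a part which carries the task. They also argued that the sampling distribution should reflect what the tasks have in common. This raises a question which they leave open, and which we have not found posed elsewhere: *what is the smallest task invariant sample that serves all tasks, and how should it be drawn?* Here we answer it, including the leading constant in the exponent, when the tasks share only a bound on their sensitivity.

Existing results mostly fix the sampler or the estimator. For one target and one proposal, the sample size of importance sampling is governed by their relative entropy [4], and worst case optimal proposals are studied in [5]. Recent analyses of model predictive path integral control give sufficient sample sizes for a given Gaussian sampler [6, 7]. In [8], samplers without temporal correlation are shown to need exponentially many rollouts in the horizon, and splitting the horizon is proposed as a remedy. Closest to our work are two results on query complexity. Mathé and Novak [9] prove a packing lower bound for non-adaptive integration against log-Lipschitz densities on a finite dimensional ball. For adaptive sampling from $\ell$-Lipschitz tilts of a standard Gaussian in unrestricted dimension, [10] finds the exponent $\ell^2/8$. Neither accounts for the decaying spectrum of a path measure: the former requires finite dimension, and the latter yields an exponent of order $1/\lambda$. We give matching non-adaptive bounds for every spectrum, and the exponent drops to order $\lambda^{-1/3}$.

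Two features of the answer have appeared elsewhere. The contribution of a single mode has the form of the capacity of optical homodyne detection with squeezed states [11], and the use of a logarithmic Sobolev inequality to identify Gaussian extremisers in such problems is due to Holevo [12]. Coloured exploration noise is known empirically to help in planning and reinforcement learning [13, 14]. Our result singles out a spectrum for it and proves that no other way of collecting a re-usable sample has a better exponent.

## 2 Path Integral Control

We recall the setting, referring to [1, 3] for details. Consider

$$dx=f(x,t)\,dt+B(t)(u\,dt+d\xi),\qquad J=\mathbb E\Big[C_\bullet(x_T)+\int_0^T C(x_t,t)+\tfrac12|u_t|^2\,dt\Big],\tag{1}$$

where $\xi$ is a Brownian motion in $\mathbb R^d$ with variance $\lambda$ per unit time in each coordinate. Write $w_t=\xi_t+\int_0^tu$ for the accumulated input, and $S(w)$ for the state cost of the trajectory which it produces from the start state. The optimal cost is $-\lambda\log\Psi$, with $\Psi=\mathbb E\,e^{-S(\xi)/\lambda}$. On a time grid $t_0,\dots,t_n$ this admits the recursion used in [3],

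$$\Psi_i(x)=\mathbb E\big[\Phi_i(x,X_{i+1})\,\Psi_{i+1}(X_{i+1})\mid X_i=x\big],\tag{2}$$

where $\Phi_i(x,x')$ is the path integral over one step with both ends pinned.

We say that a problem has *sensitivity* $L$ if

$$|S(w)-S(w')|\le L\sqrt T\,\|w-w'\|_{L^2[0,T]}.\tag{3}$$

For example, let $B$ be constant, let $f$ and $C$ be Lipschitz in $x$ with constants $L_f$ and $L_C$, and let $C_\bullet=0$. Gronwall's inequality gives (3) with $L=L_C\|B\|e^{L_fT}$, for every start state and state dimension. Lipschitz terminal costs are treated in Appendix A.2.

## 3 Re-usable Samples for the Path Integral

We first solve the problem for a general Gaussian law. This covers $\Psi$ for non-linear plants, viewed as an integral over the noise. For linear plants it also covers the local factors $\Phi_i$, and dynamics which have absorbed a convex quadratic skill cost as in [3].

### 3.1 Libraries and the Water Level

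Let $P$ be a centred Gaussian measure on a separable Hilbert space, with independent coordinates $x_k$ of variances $\sigma_1^2\ge\sigma_2^2\ge\dots>0$ in an orthonormal basis. A *task* is an $\ell$-Lipschitz function $F$, where $\ell>0$. Its path integral and optimal path law are

$$\Psi(F)=\int e^{-F}dP,\qquad dQ_F=e^{-F}dP/\Psi(F).$$

A *library* is a random collection of points $X_1,\dots,X_m$, with any joint law not depending on $F$. An *estimator* $\bar\Psi$ is any function, possibly randomised, of the library and the costs $F(X_j)$. The pair *succeeds* if

$$\Pr\big(|\bar\Psi/\Psi(F)-1|\le\tfrac12\big)\ge\tfrac34\qquad\text{for every task }F.\tag{4}$$

Let $m^*$ be the least $m$ for which some pair succeeds. In the control problem, (4) asks for the optimal cost to within a constant multiple of $\lambda$.

For $\nu>0$ put

$$s_k=\max\{1,\nu\sigma_k^2\},\qquad I_\nu=\sum_k\log s_k,\qquad D_\nu=\sum_k(1-1/s_k).\tag{5}$$

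The finitely many modes with $s_k>1$ are called *active*. The *water level* is the unique solution of

$$2\nu D_\nu=\ell^2,\tag{6}$$

and $I,D$ denote the values of (5) there. Note that $D\le I$, and that $D$ is at most the number of active modes.

### 3.2 Finite Sample Bounds

Our main result is that, for every $P$ and $\ell$,

$$\boxed{\;I-23\sqrt D-56\;\le\;\log m^*\;\le\;I+9\sqrt D+5\;}\tag{7}$$

(Theorems 1 and 2 in the appendix). The upper bound is attained by a simple scheme. Let $R$ be the Gaussian law in which $x_k$ has variance $s_k\sigma_k^2$, draw the library independently from $R$, and set

$$\bar\Psi=\frac1m\sum_{j=1}^m\frac{dP}{dR}(X_j)\,e^{-F(X_j)},\qquad \frac{dP}{dR}(x)=\prod_k\sqrt{s_k}\;e^{-(1-1/s_k)x_k^2/2\sigma_k^2}.\tag{8}$$

The weights $dP/dR$ are computed once. The same weighted sample also estimates bounded statistics of the optimal path law.

The lower bound makes no assumption on the estimator. In particular, for a linear plant with a terminal cost, the kernel recursion of [3] sees the task only through that cost at its sample points. It therefore obeys the lower bound for every kernel, every regularisation and every number of steps.

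One may ask how much is lost by insisting on re-use. Let $m^{\rm ad}$ be defined like $m^*$, but allow each $X_j$ to depend on the costs already observed, as in iterative methods such as [2]. Then (Theorem 3)

$$e^{I/4}/240\;\le\; m^{\rm ad}\;\le\; m^*.\tag{9}$$

Hence, to leading exponential order, one library for all tasks costs at most the fourth power of the worst case budget for a single task. For a standard Gaussian of growing dimension $I\to\ell^2/2$, and the lower exponent in (9) becomes the one found for sampling in [10].

## 4 Efficient Libraries

We now return to (1). Here $P$ is the law of $\xi$ in $L^2[0,T]$, $F=S/\lambda$ and $\ell=L\sqrt T/\lambda$. The variances are $\lambda/\omega_j^2$, with $\omega_j=(j-\frac12)\pi/T$, each repeated $d$ times.

### 4.1 Coloured Exploration

Evaluating (7) gives the size of the smallest library of input signals which serves all problems of sensitivity $L$ (Theorem 4):

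$$\log m^*=K+O\big(\sqrt K+d\log(2+K)\big),\qquad K=T\Big(\frac{6d^2L^2}{\pi^2\lambda}\Big)^{1/3}.\tag{10}$$

The lower bound already holds for one known linear plant, of state dimension $O(K+d)$, with varying terminal costs.

The optimal library needs no model of the plant. Write $\nu=\Omega^2/\lambda$, so that $\Omega\sim(3\pi L^2/4d\lambda)^{1/3}$ as $\lambda\to0$. A draw from $R$ is obtained by adding to the plant's own noise the open loop control

$$u(t)=\sum_{\omega_j<\Omega}\sqrt{\frac{2\lambda}{T}\Big(\frac{\Omega^2}{\omega_j^2}-1\Big)}\;\zeta_j\cos\omega_jt,\tag{11}$$

with independent standard normal $\zeta_j\in\mathbb R^d$. The total input has power $\lambda\max\{1,\Omega^2/\omega^2\}$ at frequency $\omega$. It is brown noise below the corner frequency $\Omega$ and white noise above it.

### 4.2 Running Costs and Markov Sampling

The order $\lambda^{-1/3}$ also appears in the simplest problems. Take the particle $dx=u\,dt+d\xi$ with $x_0=0$, and the running costs

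$$C(x,t)=-\langle g(t),x\rangle,\qquad \int_0^T|g|^2\le L^2T.\tag{12}$$

Call an estimator *direct* if $\bar\Psi=\sum_jv_je^{-F(X_j)}$, with task independent weights $v_j\ge0$ satisfying $\mathbb E\sum_jv_j\delta_{X_j}=P$. This includes importance sampling with dependent or stratified draws. As $\lambda\to0$, every direct estimator which succeeds on (12) has (Theorem 5)

$$\log m\ge(2^{-2/3}-o(1))\,K.\tag{13}$$

Suppose moreover that the rollouts follow a task independent Markov policy $\pi(x,t)$, which is Borel, has at most linear growth, and may depend on $\lambda$. Then for all small $\lambda$

$$\log m\ge c/\lambda,\qquad c=c(L,T)>0.\tag{14}$$

The uncontrolled dynamics already achieve this order, by Lemma 10(ii). Optimal paths of different tasks pass through the same state with different velocities, and a Markov policy can follow only one of them. The exploration (11) avoids this because it has memory.

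### 4.3 Splitting the Horizon

Finally we quantify what the recursion (2) gains over whole trajectories. Keep the particle, let $\tau=T/n$, and let $S=\sum_{i=0}^{n-1}S_i$. Each $S_i$ is a function of the path on $[i\tau,(i+1)\tau]$ and is $L\sqrt\tau$-Lipschitz in $L^2$. This class contains all $L$-Lipschitz running costs.

A library now consists of $m$ segments of duration $\tau$, on each of which every $S_i$ may be evaluated. Let $m_n^*$ be the least size which allows (4). For fixed $d,L,T$, uniformly in $n\ge1$ and $\lambda\le\frac12$ (Theorem 6),

$$\log m_n^*=\frac Kn+O\Big(\sqrt{\frac Kn\log\frac n\lambda}+\log\frac n\lambda\Big).\tag{15}$$

Consequently, for $n\le1/\lambda$, a library of size polynomial in $1/\lambda$ exists if and only if $\tau=O(\lambda^{1/3}\log(1/\lambda))$.

## 5 Worked Examples

### 5.1 Particle on a Line

The table evaluates (5), (6) and (10) for $d=1$, $T=2$ and $L=1$. The last column is the relative entropy of the worst linear task with respect to $P$, which governs the logarithm of the sample size under uncontrolled sampling [4].

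| $\lambda$ | active modes | $D$ | $I$ | $K$ | $\ell^2\sigma_1^2/2$ |
|---|---|---|---|---|---|
| $10^{-1}$ | 2 | 1.24 | 2.95 | 3.65 | 16.2 |
| $10^{-2}$ | 4 | 2.63 | 7.17 | 7.86 | 162 |
| $10^{-3}$ | 8 | 5.64 | 16.25 | 16.94 | 1621 |

These are leading terms, and the corrections in (7) are not negligible at these sizes. Even so, at $\lambda=10^{-2}$ the upper bound gives $\log m^*<27$.

### 5.2 Subspace Reaching

Consider a linear plant with a convex quadratic skill cost, and tasks given by Lipschitz terminal costs. Let $P$ be the law of the final state under the skill augmented dynamics, centred at its mean. Suppose it has variance $\sigma^2$ in $k$ free directions, and at most $(\sigma^{-2}+\ell^2/2k)^{-1}$ in the others. Then only the free directions are active, and (7) gives

$$m^*=e^{O(\sqrt k)}\,\big(1+\ell^2\sigma^2/2k\big)^k,$$

whatever the state dimension. This states how tightly a skill must confine a direction before sampling can ignore it.

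## 6 Conclusion

We have found the size of the smallest sample that can be re-used across all Lipschitz tasks, to leading order in the exponent, together with an explicit exploration noise which attains it. At this order, nothing is gained by estimators more elaborate than importance sampling. The gains come from correlating the exploration in time and, when the state is low dimensional, from splitting the horizon.

Two constants remain undetermined. The sharp lower bounds in (10) and (15) use costs which are not running costs of the particle alone. For such running costs and direct estimators, we locate the exponent only between $2^{-2/3}K$ and $K$. For adaptive methods we locate it between $K/4$ and $K$. Our guarantees hold for each task chosen independently of the library, and do not cover discontinuous obstacle costs.

## References

[1] H. J. Kappen. Path integrals and symmetry breaking for optimal control theory. *J. Stat. Mech.*, 2005.

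[2] E. Theodorou, J. Buchli, S. Schaal. A generalized path integral control approach to reinforcement learning. *JMLR*, 2010.

[3] K. Rawlik, M. Toussaint, S. Vijayakumar. Path integral control by reproducing kernel Hilbert space embedding. arXiv:1208.2523.

[4] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[5] F. Cérou, P. Héas, M. Rousset. Entropy minimizing distributions are worst-case optimal importance proposals. arXiv:2212.04292.

[6] C. Lei, D. Nešić, Y. Pu. Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142.

[7] C. Fiedler, G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406.

[8] Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522.

[9] P. Mathé, E. Novak. Simple Monte Carlo and the Metropolis algorithm. *J. Complexity*, 2007.

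[10] The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

[11] C. M. Caves, P. D. Drummond. Quantum limits on bosonic communication rates. *Rev. Mod. Phys.*, 1994.

[12] A. S. Holevo. Logarithmic Sobolev inequality and hypothesis of quantum Gaussian maximizers. *Russian Math. Surveys*, 2022.

[13] C. Pinneri et al. Sample-efficient cross-entropy method for real-time planning. *CoRL*, 2020.

[14] O. Eberhard, J. Hollenstein, C. Pinneri, G. Martius. Pink noise is all you need: colored noise exploration in deep reinforcement learning. *ICLR*, 2023.

[15] R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 1969.

[16] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[17] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[18] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

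## A Proofs and Derivations

### A.1 General Results for Gaussian Laws

Rescaling $x$ to $\sqrt\nu\,x$ multiplies the variances by $\nu$ and divides $\ell^2$ by $\nu$. We use this below to normalise a chosen level to $\nu=1$.

**Theorem 1.** *Let $0<\epsilon,\delta\le1$, put $\Lambda=\log(8/\epsilon^2\delta)$, and suppose $\log m\ge I+4\sqrt{D\Lambda}+\Lambda$. Draw the $X_j$ independently from $R$. For each task $F$ and each measurable $h$ with $|h|\le1$, with probability at least $1-\delta$,*

$$\Big|\frac1m\sum_j\frac{dQ_F}{dR}(X_j)\,h(X_j)-\int h\,dQ_F\Big|\le\epsilon.$$

*The case $h=1$, $\epsilon=\frac12$, $\delta=\frac14$ gives the upper bound in (7).*

*Proof.* Let $W=dQ_F/dR$, $0<\beta\le1$, $\alpha=1+\beta$ and $M=\int W^\alpha dR$. We claim that

$$\log M\le\beta I+4\beta^2D.\tag{16}$$

It suffices to prove this when $F$ depends on the first $N$ coordinates only, and these include the active ones. Indeed, the compositions of $F$ with the coordinate projections converge pointwise, their path integrals converge by domination, and Fatou's lemma applies. We therefore work in $\mathbb R^N$, and normalise $\nu=1$, so that $\ell^2=2D$.

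Define $d\tilde Q=W^\alpha dR/M$, with expectation $\tilde{\mathbb E}$. Since $\mathrm{KL}(\tilde Q\|Q_F)=\beta\,\tilde{\mathbb E}\log W-\log M$ is non-negative,

$$\mathrm{KL}(\tilde Q\|R)=\alpha\,\tilde{\mathbb E}\log W-\log M\ge\beta^{-1}\log M.\tag{17}$$

Let $a_k=\sigma_k^{-2}$ and $b_k=a_k/s_k$ be the precisions of $P$ and $R$. The density of $\tilde Q$ is

$$q\propto\exp\Big(-\alpha F-\tfrac12\sum_kc_kx_k^2\Big),\qquad c_k=a_k+\beta(a_k-b_k)\ge a_k.$$

It is locally Lipschitz with Gaussian tails, so integration by parts gives $\tilde{\mathbb E}[x_k\partial_k\log q]=-1$. Squaring the identity $\alpha\,\partial_kF=-\partial_k\log q-c_kx_k$ and taking expectations yields

$$J_k:=\tilde{\mathbb E}(\partial_k\log q)^2=\alpha^2\,\tilde{\mathbb E}(\partial_kF)^2+2c_k-c_k^2\,\tilde{\mathbb E}x_k^2.$$

Apply Lemma 10(i) with $\tau_k=b_k/a_k^2=\min\{1,\sigma_k^2\}$:

$$\mathrm{KL}(\tilde Q\|R)\le\sum_k\Big[\frac{\tau_k}2J_k+\frac{b_k}2\tilde{\mathbb E}x_k^2-1-\frac12\log(\tau_kb_k)\Big].$$

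After substituting for $J_k$, the coefficient of $\tilde{\mathbb E}x_k^2$ is $(b_k-\tau_kc_k^2)/2\le0$. The gradient terms total at most $\alpha^2\ell^2/2=\alpha^2D$. Hence

$$\mathrm{KL}(\tilde Q\|R)\le\alpha^2D+\sum_k\big[\tau_kc_k-1-\tfrac12\log(\tau_kb_k)\big].$$

For an inactive mode the bracket vanishes. For an active mode we have $\tau_k=1$, $a_k=1/s_k$ and $b_k=1/s_k^2$, and the bracket is at most $\log s_k-(1-\beta)(1-1/s_k)$. The total is at most $I+(3\beta+\beta^2)D$, which with (17) proves (16).

The centred variable $Wh-\int h\,dQ_F$ has absolute moment of order $\alpha$ at most $2^\alpha M$. By Lemma 10(iii) and Markov's inequality, the failure probability is at most

$$8\epsilon^{-2}m^{-\beta}M\le8\epsilon^{-2}\exp\big(-\beta(\log m-I)+4\beta^2D\big).$$

For $\beta=\min\{1,\sqrt{\Lambda/4D}\}$ the exponent is at most $-\Lambda$. ∎

**Theorem 2.** *Every successful library and estimator satisfy $\log m\ge I-23\sqrt D-56$.*

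*Proof.* We construct a random pair of tasks whose path integrals are far apart, but whose values at any given point almost always agree.

Choose $\nu$ with $\sqrt\nu\,(\sqrt{2D_\nu}+10)=\ell$, and put $\rho=\sqrt{2D_\nu}$. This $\nu$ lies below the water level, so $\rho\le\sqrt{2D}$. By Lemma 7,

$$I\le\tfrac12(\rho+10)^2+I_\nu-\tfrac12\rho^2=I_\nu+10\rho+50.\tag{18}$$

If no mode is active at this level, then $I\le50$ and there is nothing to prove. Otherwise normalise $\nu=1$, so that $\ell=\rho+10$. Our tasks depend only on the active coordinates. We therefore take $P=\mathcal N(0,\operatorname{diag}s_k)$, with density $p$, and write $h_k=1-1/s_k$.

*The first task.* Draw $\gamma\sim\mathcal N(0,\operatorname{diag}(s_k^2-1))$, and let $q_\gamma$ be the density of $\mathcal N(\gamma,\mathrm{Id})$. Its average $r=\mathbb E_\gamma q_\gamma$ is the density of $\mathcal N(0,\operatorname{diag}s_k^2)$. Set

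$$G_\gamma=-\log(q_\gamma/p),\qquad F_\gamma(x)=\inf_y\big[G_\gamma(y)+(\rho+8)|x-y|\big].$$

Then $F_\gamma\le G_\gamma$, and $F_\gamma$ is $(\rho+8)$-Lipschitz. The variable $v_\gamma=\sum_k(h_k^2+\gamma_k^2/s_k^2)$ has mean $2\sum_kh_k=\rho^2$. By Lemma 10(ii), $\sqrt{v_\gamma}\le\rho+4$ except with probability $e^{-8}$. In that case Lemma 8 gives $\Psi(F_\gamma)\le1.01$.

*The second task.* Let $i_\gamma=\log(q_\gamma/r)$, and let $x=\gamma+z$ with $z$ standard normal and independent of $\gamma$. Then

$$i_\gamma(x)=I_\nu+\tfrac12\sum_k\big(x_k^2/s_k^2-z_k^2\big),\qquad \partial_ki_\gamma(x)=x_k/s_k^2-z_k.$$

The variables $x_k/s_k$ and $z_k$ are standard normal with correlation $1/s_k$. Hence $i_\gamma(x)$ has mean $I_\nu$ and variance $\sum_k(1-s_k^{-2})\le\rho^2$. The partial derivatives are independent centred Gaussians with variances $1-s_k^{-2}$. Define

$$A_\gamma=\{x:\ i_\gamma(x)\ge I_\nu-5\rho,\ \ |\nabla i_\gamma(x)|\le\rho+4\}.$$

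Chebyshev's inequality and Lemma 10(ii) give $\mathbb E_\gamma\int_{A_\gamma^c}q_\gamma\le\frac1{25}+e^{-8}$. Call $\gamma$ *good* if $\int_{A_\gamma}q_\gamma\ge\frac12$ and $\sqrt{v_\gamma}\le\rho+4$. By Markov's inequality this has probability at least $0.9$. For good $\gamma$ put

$$F'_\gamma(x)=F_\gamma(x)-2\big(1-\operatorname{dist}(x,A_\gamma)\big)_+.$$

This function is $\ell$-Lipschitz, and $\Psi(F'_\gamma)\ge e^2\int_{A_\gamma}q_\gamma>3.6$. So no number is within relative error $\frac12$ of both $\Psi(F_\gamma)$ and $\Psi(F'_\gamma)$.

*Telling them apart.* The two tasks differ at $y$ only if $|y-x|<1$ for some $x\in A_\gamma$. Since $\nabla^2i_\gamma\succeq-\mathrm{Id}$, this forces

$$i_\gamma(y)\ge I_\nu-6\rho-4.5.\tag{19}$$

For every fixed $y$ we have $\mathbb E_\gamma e^{i_\gamma(y)}=1$. Thus (19) has probability at most $e^{-I_\nu+6\rho+4.5}$ over $\gamma$.

Run the estimator on both tasks with the same library and random seed. For good $\gamma$, both runs are accurate with probability at least $\frac12$. Their outputs then differ, so some $X_j$ satisfies (19). The library is independent of $\gamma$, and therefore

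$$0.45\le m\,e^{-I_\nu+6\rho+4.5}.$$

With (18) this gives $\log m\ge I-16\rho-56$. Finally, $16\rho\le23\sqrt D$. ∎

**Theorem 3.** *$m^{\rm ad}\ge e^{I/4}/240$.*

*Proof.* At the water level put $p_k=2(s_k-1)/\sigma_k^2$, so that $\sum_kp_k=\ell^2$. For $\theta\sim\mathcal N(0,\operatorname{diag}p_k)$, the centred variable $Y=|\theta|^2-\ell^2$ satisfies

$$\mathbb EY^4=3(\mathbb EY^2)^2+48\sum_kp_k^4\le15(\mathbb EY^2)^2.$$

Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/15$. Cauchy–Schwarz gives $(\mathbb E|Y|/2)^2\le\mathbb EY^2\Pr(Y<0)$. Hence $\Pr(|\theta|\le\ell)\ge1/60$, and from now on we condition $\theta$ on this event.

Let $W_\theta(x)=\exp(\langle\theta,x\rangle-\frac12\sum_k\sigma_k^2\theta_k^2)$ and $V=\mathbb E_\theta\sqrt{W_\theta}$. Up to normalisation, $V^2$ is Sibson's centre of order $\frac12$ of this family [15]. With an independent copy $\theta'$,

$$\eta:=\int V^2dP=\mathbb E\exp\Big(-\tfrac18\sum_k\sigma_k^2(\theta_k-\theta'_k)^2\Big)\le60^2\prod_k\big(1+p_k\sigma_k^2/2\big)^{-1/2}=60^2e^{-I/2}.$$

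The functions $F_0=-\log(V^2/\eta)$ and $F_\theta=\min\{F_0,-\log(4W_\theta)\}$ are $\ell$-Lipschitz, with $\Psi(F_0)=1$ and $\Psi(F_\theta)\ge4$. They differ at $x$ only if $\sqrt{W_\theta(x)}>V(x)/2\sqrt\eta$, which has probability at most $2\sqrt\eta$.

The queries made on $F_0$ are independent of $\theta$. With the same seed, the run on $F_\theta$ is identical unless the tasks differ at one of these queries. A successful method gives different outputs with probability at least $\frac12$. Hence $\frac12\le2m\sqrt\eta\le120\,m\,e^{-I/4}$. ∎

### A.2 Results for Path Integral Control

**Theorem 4.** *For Brownian motion, and for the Brownian bridge, on $[0,T]$ with $\ell=L\sqrt T/\lambda$, we have $I=K+O(d\log(2+K))$ and $D=K/3+O(d)$, with absolute constants. Equation (10) holds for the problems (1) of sensitivity $L$.*

*Proof.* For the bridge the frequencies are $\omega_j=j\pi/T$. In either case put $\nu=\Omega^2/\lambda$ and $y=T\Omega$. Comparing the monotone sums in (5) with integrals gives

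$$D_\nu=\frac{2d}{3\pi}\big(y+O(1)\big),\qquad I_\nu=\frac{2d}{\pi}y+O\big(d\log(2+y)\big).$$

Equation (6) becomes $y^2(y+O(1))=(\pi K/2d)^3$, so $y=\pi K/2d+O(1)$. This proves the first claim. By (7), equation (10) follows for the class of all functionals satisfying (3).

It remains to realise the tasks of Theorem 2 in the form (1). They depend on $O(K+d)$ coordinates $\langle w,e_k\rangle$, where the $e_k$ are the eigenfunctions of the covariance. Integration by parts gives

$$\langle w,e_k\rangle=\int_0^T\Big(\int_t^Te_k\Big)\cdot dw_t.$$

These coordinates form the final state of the plant with $f=0$ and $x_0=0$ whose matrix $B(t)$ has rows $\int_t^Te_k$. Take $C=0$ and $C_\bullet=\lambda F$. ∎

*Terminal costs.* In the example following (3), a Lipschitz terminal cost changes $L$ and adds a term $L_\bullet|w_T-w'_T|$ to the right hand side. The added term does not affect the leading order of the upper bound as $\lambda\to0$. To see this, use the squared norm $\|w\|_{L^2}^2+|w_T|^2/\lambda$, which increases $\ell^2$ by $L_\bullet^2/\lambda$. The spectrum changes by a positive perturbation of rank $d$ and norm $T$. The new variances therefore satisfy $\sigma_{k+d}'^2\le\sigma_k^2$ and $\sigma_1'^2\le\sigma_1^2+T$. Lemma 7, evaluated at the old water level, shows that $I$ increases by at most $O(\log(1/\lambda))$ for fixed $d,L,L_\bullet,T$.

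**Theorem 5.** *Fix $d,L,T$. Direct estimators which succeed on the tasks (12) satisfy (13). If each rollout follows a Markov policy $\pi$ as in Section 4.2, they satisfy (14).*

*Proof.* Write $\theta=g/\lambda$. The task is $F=-\langle\theta,\cdot\rangle$ with $|\theta|\le\ell$, and its optimal law $Q_\theta$ is $P$ shifted by $(\sigma_k^2\theta_k)_k$.

For (13), fix $\epsilon\in(0,1)$ and choose $\nu$ with $\nu D_\nu=(1-\epsilon)\ell^2$. By Theorem 4, $I_\nu\sim(2-2\epsilon)^{1/3}K$ and $D_\nu\to\infty$. Draw independent $\theta_k\sim\mathcal N(0,(s_k-1)/\sigma_k^2)$. Then $|\theta|^2$ has mean $\nu D_\nu$ and variance at most $2\nu^2D_\nu$, so $|\theta|\le\ell$ with probability tending to one.

The mixture $\bar Q=\mathbb E_\theta Q_\theta$ has variances $s_k\sigma_k^2$. Computing as in Theorem 2, $i_\theta=\log(dQ_\theta/d\bar Q)$ has mean $I_\nu/2$ and variance $D_\nu$ under the joint law of $\theta$ and $x\sim Q_\theta$. Let $A_\theta=\{i_\theta\ge(1-\epsilon)I_\nu/2\}$. Then $\mathbb E_\theta Q_\theta(A_\theta^c)\to0$, while any fixed point lies in $A_\theta$ with probability at most $e^{-(1-\epsilon)I_\nu/2}$. Averaging Lemma 9 over $\theta$ gives

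$$\tfrac34-o(1)\le m\,e^{-(1-\epsilon)I_\nu/2}.$$

As $\epsilon$ is arbitrary, (13) follows.

For (14), let $g(t)=\vartheta_1+\vartheta_2t$ in the first coordinate, and zero in the others. Take $\vartheta_1,\vartheta_2$ to be independent centred Gaussians, with a fixed variance so small that (12) holds with probability at least $0.99$. Under $Q_\theta$ we have $x_t=\mu(t)+\xi_t$, where $\mu(t)=\int_0^tu$ and $u(t)=\int_t^Tg$.

The linear map from $\vartheta$ to the first coordinates of $(u(t),\mu(t))$ has determinant $(T-t)t^2(t-3T)/12$, which is non-zero for $0<t<T$. Given $\mu(t)$ and $\xi$, the first coordinate of $u(t)$ is therefore Gaussian with a variance $v(t)>0$ not depending on $\lambda$. Consequently

$$\Pr\big(|u(t)-\pi(x_t,t)|\le\eta\big)\le\min\{1,\eta/\sqrt{v(t)}\}.$$

The time integral of this bound tends to zero with $\eta$. By Markov's inequality there is thus $e_0>0$, depending only on $L$ and $T$, such that $\mathcal E=\int_0^T|u-\pi|^2dt\ge e_0$ with probability at least $0.99$.

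Let $R_\pi$ be the law of a rollout. By Girsanov's theorem, under $Q_\theta$,

$$i_\theta:=\log\frac{dQ_\theta}{dR_\pi}=N+\frac{\mathcal E}{2\lambda},\qquad N=\frac1\lambda\int_0^T(u-\pi)\cdot d\xi.$$

The exponential supermartingale associated with $-N/2$ gives $\mathbb E\exp(-i_\theta/2+\mathcal E/8\lambda)\le1$. For $A_\theta=\{i_\theta>e_0/8\lambda\}$ we obtain

$$\mathbb E_\theta Q_\theta(A_\theta^c)\le0.01+e^{-e_0/16\lambda},\qquad R_\pi(A_\theta)\le e^{-e_0/8\lambda}.$$

Averaging Lemma 9 now gives $0.74\le m\,e^{-e_0/8\lambda}+0.02+o(1)$, which proves (14). ∎

**Theorem 6.** *In the setting of Section 4.3, equation (15) holds.*

*Proof.* For the lower bound, let only $S_0$ be non-zero, and apply Theorems 2 and 4 with horizon $\tau$.

For the upper bound, decompose the path into the linear interpolation of its grid values $y_0,\dots,y_n$ and independent bridges. Then $\Psi=\mathbb E\prod_i\Phi_i(y_i,y_{i+1})$. We make three approximations.

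First, restrict the expectation to $\max_i|y_i|\le\varrho$. The total cost satisfies (3). By Cauchy–Schwarz and Lemma 10(ii), the fraction of $\Psi$ lost is at most

$$e^{4L^2T^3/\pi^2\lambda}\,\big(2d\,e^{-\varrho^2/2d\lambda T}\big)^{1/2}.$$

For a suitable $\varrho=\varrho(d,L,T)$ this is below $1/20$ for all $\lambda\le\frac12$.

Second, round the arguments of each $\Phi_i$ to a cubic lattice, moving them by at most $\lambda/20LT$. This changes $\log\Phi_i$ by at most $1/20n$, and leaves $N=O(\lambda^{-2d})$ pairs of end points.

Third, for each pair, add a library of bridges from Theorem 1 to the line joining the end points. Use $\epsilon=1/20n$ and $\delta=1/4nN$, so that $\Lambda=O(\log(n/\lambda))$. With probability at least $\frac34$, all $nN$ values of the $\Phi_i$ are estimated within relative error $1/20n$.

Insert these estimates into (2), whose Gaussian transitions are known. All terms are non-negative, so the three errors multiply, and the result is within relative error $\frac12$ of $\Psi$. The logarithm of the number of segments is at most $\log N+I+4\sqrt{D\Lambda}+\Lambda+1$, where $I$ and $D$ refer to the bridge of duration $\tau$. Theorem 4 with horizon $\tau$ gives (15). ∎

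### A.3 Auxiliary Results

**Lemma 7.** *$I=\min_{\nu>0}\,[\ell^2/2\nu+I_\nu-D_\nu]$.*

*Proof.* The bracket is continuously differentiable, with derivative $(2\nu D_\nu-\ell^2)/2\nu^2$. This changes sign from negative to positive at the water level, where the bracket equals $I$. ∎

**Lemma 8.** *Let $P=\mathcal N(0,\operatorname{diag}s_k)$ on $\mathbb R^N$ with all $s_k>1$, and let $G=G_\gamma$ and $v=v_\gamma$ be as in Theorem 2. If $\ell_0\ge\sqrt v+4$, then $F(x)=\inf_y[G(y)+\ell_0|x-y|]$ satisfies $\Psi(F)\le1.01$.*

*Proof.* We have $\Psi(G)=1$ and $G(x)=\frac12\sum_kh_k(x_k-\gamma_k/h_k)^2+\text{const}$. The function

$$G_t(x)=\min_y\big[G(y)+|x-y|^2/2t\big]$$

has the same centre and constant, with curvatures $h_k(t)=h_k/(1+th_k)$. It satisfies $\partial_tG_t=-\frac12|\nabla G_t|^2$.

Put $a_k=1/s_k$. Under $Q_{G_t}$ the variables $\partial_kG_t$ are independent Gaussians, with means and variances

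$$-\frac{\gamma_k}{h_k}\,\frac{a_kh_k(t)}{a_k+h_k(t)}\qquad\text{and}\qquad\frac{h_k(t)^2}{a_k+h_k(t)}.$$

Both are non-increasing in absolute value as $t$ grows. At $t=0$ they equal $-\gamma_k/s_k$ and $h_k^2\le1$. Hence $\int|\nabla G_t|^2dQ_{G_t}\le v$. As this integral equals $2\,\partial_t\log\Psi(G_t)$, we get $\Psi(G_t)\le e^{tv/2}$. Lemma 10(ii) also gives

$$\int\big(|\nabla G_t|^2-\ell_0^2\big)_+dQ_{G_t}\le\int_0^\infty2(\ell_0+z)\,e^{-(4+z)^2/2}dz\le e^{-8}\ell_0.$$

Since $\ell_0|z|=\inf_{t>0}(|z|^2/2t+t\ell_0^2/2)$, we have $e^{-F}=\sup_{t>0}e^{-G_t-t\ell_0^2/2}$. Bound this supremum by its initial value plus the integral of the positive part of its derivative:

$$e^{-F}\le e^{-G}+\frac12\int_0^\infty\big(|\nabla G_t|^2-\ell_0^2\big)_+\,e^{-G_t-t\ell_0^2/2}\,dt.$$

Integrating against $P$ yields $\Psi(F)\le1+e^{-8}\ell_0/(\ell_0^2-v)$. Finally, $\ell_0^2-v\ge4\ell_0$. ∎

**Lemma 9** (the argument of [4]). *For a direct estimator, a task $F$ and a measurable set $A$,*

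$$\Pr\big(\bar\Psi\ge\Psi(F)/2\big)\le\sum_j\Pr(X_j\in A)+2Q_F(A^c).$$

*Proof.* The terms of $\bar\Psi/\Psi(F)$ with $X_j\notin A$ are non-negative, and their sum has mean $Q_F(A^c)$. Apply Markov's inequality to this sum. ∎

**Lemma 10** (standard inequalities).

*(i) Let $q$ be a positive, locally Lipschitz probability density on $\mathbb R^N$, with finite second moments and finite $J_k=\int(\partial_kq)^2/q$. For all $\tau_k>0$,*

$$\int q\log q\le\sum_k\Big[\frac{\tau_k}2J_k-1-\frac12\log(2\pi\tau_k)\Big].$$

*(ii) If $Y$ has independent Gaussian coordinates with variances at most one, then $\Pr(|Y|>(\mathbb E|Y|^2)^{1/2}+t)\le e^{-t^2/2}$ for $t\ge0$. Moreover, every task satisfies $\int(dQ_F/dP)^2dP\le e^{2\ell^2\sigma_1^2}$.*

*(iii) For independent centred $Y_j$ and $1\le\alpha\le2$, $\ \mathbb E|\sum_jY_j|^\alpha\le2\sum_j\mathbb E|Y_j|^\alpha$.*

*Proof.* Part (i) is the logarithmic Sobolev inequality [16] for $\mathcal N(0,\operatorname{diag}\tau_k)$, after integration by parts. Part (ii) follows from Gaussian concentration [17], in the form $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\ell^2\sigma_1^2/2}$, together with Jensen's inequality. For (iii) see [18]. ∎
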